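# One Learned Prior for Many Bayesian Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned prior is trained once and then combined with many likelihoods. Existing error bounds for the resulting posteriors require the prior itself to be accurate, which in general takes exponentially many samples in the dimension. We remove this requirement. Given $J$ inverse problems, an arbitrary approximate posterior density for each, and $N$ samples from an unknown prior, we construct one prior whose exact posteriors compete with all $J$ approximations at once. Their data-averaged Hellinger errors are at most four times those of the approximations, plus a term of order $\sqrt{\log J\,\log\log(NJ)/N}$. The constants do not depend on the dimension, the noise level, the evidence, or any regularity. For an ensemble of explicit generative priors the iterated logarithm disappears. We also prove an ensemble bound in the Wasserstein-1 distance that needs no densities. An inpainting example shows that the term $\sqrt{\log J/N}$ is unavoidable, even when every posterior is known in advance to higher accuracy.

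**Key words.** Bayesian inverse problems, generative priors, amortized inference, oracle inequalities

**AMS subject classifications.** 62F15, 62G05, 62C20

## 1. Introduction

A Bayesian inverse problem (BIP) turns a prior $\rho$ on an unknown $u$ and an observation $y$ into the posterior

$$
\frac{d\nu^\rho_y}{d\rho}(u)=\frac{L(u,y)}{Z^\rho(y)},\qquad L(u,y)=e^{-\Phi(u;y)},\qquad Z^\rho(y)=\rho\big(L(\cdot,y)\big). \tag{1.1}
$$

Here $\Phi$ is the likelihood potential, $Z^\rho$ is the evidence, and $\rho(f)=\int f\,d\rho$.

Suppose that the true prior $\mu$ is known only through $N$ samples. These can be used in two ways. One can learn a prior $\widehat\mu$ and insert it into (1.1) for whichever likelihood arises. Or one can fix the likelihood, simulate pairs $(u,y)$, and learn the posterior directly, as in amortized inference [2, 21]. The first approach gives one coherent model for all experiments. The second can ignore every feature of $\mu$ that is irrelevant to its own experiment.

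Hosseini and Huang [14] analyzed the first approach. They bounded the Wasserstein-1 error of the posterior by $C_{\rm stab}(y)W_2(\mu,\widehat\mu)$. For minimum Wasserstein generators on $\mathbb R^d$, they bounded $W_2(\mu,\widehat\mu)$ by an approximation error plus a term of order $N^{-1/d}$. For Gaussian noise of variance $\sigma^2$, their constant contains the factor $\exp(2\|y\|^2/\sigma^2)$. They asked for results in infinite dimensions, on average over the data, and in other divergences. They also conjectured that their analysis extends to amortized methods.

The rate $N^{-1/d}$ cannot be improved for general priors, whereas a given posterior may be much easier to learn than the prior. This suggests that committing to a prior is statistically far more expensive than solving each problem separately. We show that the extra cost is small, and we determine it.

### 1.1. Problem statement and summary of contributions

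Let $\mathcal U$ be a Polish space and let $\mathbb P(\mathcal U)$ be its set of Borel probability measures. We consider $J$ problems. Problem $j$ consists of a $\sigma$-finite measure space $(\mathcal Y_j,dy)$ and a measurable likelihood $L_j>0$ with $\int L_j(u,y)\,dy=1$. We write $Z_j^\rho$ and $\nu^\rho_{j,y}$ for its evidence and posterior. Thus $Z_j^\mu$ is the density of the true data.

A *solver* for problem $j$ is any Markov kernel $y\mapsto q_y\in\mathbb P(\mathcal U)$, such as a trained conditional generative model. It need not be the posterior of any prior. We measure its error by

$$
\mathcal H_j(q)^2=\int d_H(q_y,\nu^\mu_{j,y})^2Z_j^\mu(y)\,dy,
\qquad
\mathcal W_j(q)^2=\int \mathcal D_j(q_y,\nu^\mu_{j,y})^2Z_j^\mu(y)\,dy .
$$

Here $d_H(\pi,\pi')^2=\int(\sqrt{d\pi}-\sqrt{d\pi'})^2$, and

$$
\mathcal D_j(\pi,\pi')=\sup\{\pi(\psi)-\pi'(\psi):\ |\psi(u)-\psi(u')|\le c_j(u,u')\ \text{for all }u,u'\}
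$$

is the Wasserstein-1 distance for a continuous pseudometric $c_j\le1$. For example, $c_j=\min(1,\|u-u'\|/D)$ gives $W_1/D$ on a set of diameter $D$. The cost may also involve only a quantity of interest. We always have $\mathcal W_j\le\mathcal H_j$. For a prior $\rho$, we write $\mathcal H_j(\rho)$ and $\mathcal W_j(\rho)$ for the errors of the solver $y\mapsto\nu^\rho_{j,y}$.

> *Given solvers $q_1,\dots,q_J$ and $N$ independent samples from $\mu$, how well can the posteriors of one learned prior compete with all of the solvers?*

The solvers may be trained on a separate batch of samples. A problem may also be listed many times with different solvers, for example once for every network in a finite class. The bounds then compare with the best listed solver, and no preliminary training is needed.

Throughout, $\delta\in(0,1)$ and $\ell=\log(2J/\delta)$. Each upper bound below holds with probability at least $1-\delta$, simultaneously for all $j$.

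1. **A single prior (Theorem 3.5).** If $\mu$ and the solvers have densities with respect to a common reference measure, we construct $\widehat\mu$ such that
$$
\mathcal H_j(\widehat\mu)\le 4\mathcal H_j(q_j)+C\sqrt{\frac{\ell\,\log\log(8NJ)}{N}},
$$
where $C$ is an absolute constant. There are no other assumptions.

2. **Explicit generators (Theorem 3.3).** Under the same assumption, an ensemble of generative priors has root mean square error at most $3\mathcal H_j(q_j)+3\sqrt{\ell/N}$. Sampling from any member takes $2N+1$ solver calls on average.

3. **Singular priors (Theorem 3.8).** For continuous likelihoods, a similar ensemble bound holds in $\mathcal W_j$ without densities. On a compact space it reads $3\mathcal W_j(q_j)+5\sqrt{\ell/N}$.

4. **Optimality (Theorem 4.1).** Whatever constant multiplies the solver error, an additive term of order $\sqrt{\min(1,\log J/N)}$ is necessary. This holds already for linear inpainting problems with Gaussian noise.

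In particular, every Hellinger convergence rate for an amortized method transfers to a learned prior, up to the overhead in item 1. These are statistical results: we do not claim that the priors can be trained efficiently.

### 1.2. Literature review

**Perturbation theory and learned priors.** The analysis in [14] builds on the stability bounds of [10, 18]. The role of the evidence in such bounds is studied in [7]. The recovery guarantees of [1, 15] also assume a prior that is close to $\mu$ in a Wasserstein distance. Jia et al. [16] show that inaccurate priors can give good reconstructions when the data are very informative. Our results concern the full posterior, whether or not it is concentrated. To our knowledge, no general comparison between a learned prior and arbitrary problem-specific solvers was previously available.

**Combining conditional models.** Our generators alternate between simulating an observation and sampling a reconstruction. Such chains appear in dependency networks [13] and denoising autoencoders [4]. The closest result is due to Takabatake and Akaho [19]. For single-coordinate updates, they control a weighted average of the conditional Kullback–Leibler errors of the stationary law. Passing from an average to each individual problem can lose a factor of $J$. Our bounds control every problem, with logarithmic dependence on $J$.

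**Learning theory.** We borrow the following ideas.

- The test function in Theorem 2.2 comes from the $\rho$-estimators of Baraud and Birgé [3].
- Taking the stationary law of adaptively weighted kernels is a standard device in regret minimization [5].
- Lemma 3.7 is the separation argument behind defensive forecasting and forecast hedging [9, 20]. Farina and Perdomo [8] use such arguments to construct generative models that pass prescribed tests.
- Averaging over subsamples to remove logarithms is inspired by [12, 17].

When the observations are uninformative, our question reduces to hypothesis selection [6]. It is also related to omniprediction [11], where one predictor serves many losses. Here the observation model varies, and all predictions must come from one measure through Bayes' rule.

### 1.3. Outline

Section 2 proves perturbation bounds that involve no distance between priors. Section 3 constructs the priors and proves the upper bounds. Section 4 contains the lower bound and two examples. Section 5 concludes.

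## 2. Posterior perturbations relative to a solver

We bound the error of a prior by the error of a solver and the $\mu$-mean of a known function. That mean can be controlled from samples in any dimension.

### 2.1. Bounds in the Hellinger distance

**Assumption 2.1.** There is a known $\eta\in\mathbb P(\mathcal U)$ such that $\mu\ll\eta$ and every solver has a jointly measurable density $q_j(u\mid y)$ with respect to $\eta$.

Under this assumption we identify measures with their $\eta$-densities. Draw $u'\sim\rho$, simulate $y\sim L_j(u',\cdot)$, and then draw $u\sim q_j(\cdot\mid y)$. The output has density

$$
M_j\rho(u)=\int q_j(u\mid y)Z_j^\rho(y)\,dy .
$$

Thus $M_j$ is an integral operator with a nonnegative kernel. For $\rho>0$ define

$$
R_j(\rho,u)=\frac{M_j\rho(u)}{\rho(u)},\qquad
X_j(\rho,u)=\log\frac{1+\sqrt{R_j(\rho,u)}}2,\qquad
\chi(x)=1-e^{-x}.
$$

We set $R_j=1$ on the null set where $\rho=\infty$. Note that $X_j\ge-\log2$, that $\chi$ is increasing and concave, and that $\chi(x)\le\min(x,1)$.

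**Theorem 2.2.** *Under Assumption 2.1, every prior with positive density $\rho$ satisfies*

$$
\big(\mathcal H_j(\rho)-\mathcal H_j(q_j)\big)^2\le4\mathcal H_j(q_j)^2+4\mu\big(\chi(X_j(\rho,\cdot))\big). \tag{2.1}
$$

*In particular,*

$$
\mu\big(\chi(X_j(\rho,\cdot))\big)\ge-\mathcal H_j(q_j)^2. \tag{2.2}
$$

*Proof.* Drop the index $j$ and let $\Lambda(du,dy)=\eta(du)Z^\mu(y)\,dy$. The functions

$$
a=\sqrt{L\mu/Z^\mu},\qquad b=\sqrt{L\rho/Z^\rho},\qquad c=\sqrt q
$$

are unit vectors in $L^2(\Lambda)$, and $b>0$ almost everywhere. Put $x=\|a-b\|=\mathcal H(\rho)$ and $z=\|a-c\|=\mathcal H(q)$.

Let $s=(c-b)/(c+b)\in[-1,1]$ and $w=(b+c)/2$. Then $2ws=c-b$ and $\int w^2s\,d\Lambda=0$. Expanding $a^2=(a-w)^2+2aw-w^2$ gives

$$
\begin{aligned}
\int a^2s\,d\Lambda&=\int(a-w)^2s\,d\Lambda+\langle a,c-b\rangle\\
&\ge-\frac{(x+z)^2}4+\frac{x^2-z^2}2=\frac{(x-z)^2}4-z^2 .
\end{aligned}
$$

On the other hand, $s=\phi(c^2/b^2)$ for the concave function $\phi(r)=1-2/(1+\sqrt r)$. Moreover, $a^2\,d\Lambda=\mu(du)L(u,y)\,dy$, and

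$$
\int\frac{c^2}{b^2}L(u,y)\,dy=\frac1{\rho(u)}\int q(u\mid y)Z^\rho(y)\,dy=R(\rho,u).
$$

Jensen's inequality in $y$ yields $\int a^2s\,d\Lambda\le\mu(\phi(R))=\mu(\chi(X))$. ∎

**Remark.** If $M_j\rho=\rho$, then $\mathcal H_j(\rho)\le3\mathcal H_j(q_j)$ for every $\mu\ll\eta$. This holds however far $\rho$ is from $\mu$, and however slowly the chain mixes. The difficulty is that different solvers generally have no common invariant law. ◇

The next lemma will allow us to merge several priors into one.

**Lemma 2.3.** *Let $\rho_1,\dots,\rho_I$ be positive probability densities and let $\bar\rho\propto\prod_i\rho_i^{1/I}$. Then $X_j(\bar\rho,\cdot)\le\frac1I\sum_iX_j(\rho_i,\cdot)$ almost everywhere.*

*Proof.* The geometric mean is positive and integrable, and $R_j$ is unchanged when its first argument is rescaled. Since $M_j$ has a nonnegative kernel, Hölder's inequality gives $R_j(\bar\rho,u)\le\prod_iR_j(\rho_i,u)^{1/I}$. Now apply $1+\prod_ia_i^{1/I}\le\prod_i(1+a_i)^{1/I}$, also a case of Hölder's inequality, with $a_i=\sqrt{R_j(\rho_i,u)}$. ∎

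### 2.2. Bounds in the Wasserstein-1 distance

In this subsection $\mu$ and the solvers are arbitrary. We replace Assumption 2.1 by the following condition.

**Assumption 2.4.** The map $u\mapsto L_j(u,y)$ is continuous for every $j$ and $y$.

**Lemma 2.5.** *Under Assumption 2.4, for every $j$ and every $\rho\in\mathbb P(\mathcal U)$ there is a continuous function $G=G_j(\rho,\cdot):\mathcal U\to[-1,1]$, independent of $\mu$, with $\rho(G)=0$. It has the following property. For every $\mu$ there is a number $v=v_j(\rho)\ge0$ such that, with $z=\mathcal W_j(q_j)$,*

$$
\mathcal W_j(\rho)\le z+v+1/N,\qquad \mu(G)\ge v^2-vz,\qquad \mu(G^2)\le v^2. \tag{2.3}
$$

*Proof.* Drop the index $j$. Enumerate the functions $\min\{1,\min_{i\le I}(a_i+c(\cdot,x_i))\}$, where $I$ is finite, the $a_i\ge0$ are rational, and the $x_i$ lie in a countable dense set. This family contains the constant $1$. Up to an additive constant, every $c$-Lipschitz function is a bounded pointwise limit of its members. The family therefore suffices in the definition of $\mathcal D$.

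Let $\psi_y$ be the first member for which

$$
w_y:=\nu_y^\rho(\psi_y)-q_y(\psi_y)\ge\max\{0,\ \mathcal D(\nu_y^\rho,q_y)-1/N\}.
$$

This choice is measurable in $y$. Define

$$
G(u)=\int w_y\big[\nu_y^\rho(\psi_y)-\psi_y(u)\big]L(u,y)\,dy,\qquad v^2=\int w_y^2Z^\mu(y)\,dy .
$$

Then $|G|\le1$, and Bayes' rule gives $\rho(G)=0$. We have

$$
|G(u)-G(u')|\le c(u,u')+\|L(u,\cdot)-L(u',\cdot)\|_{L^1},
$$

so $G$ is continuous by Scheffé's lemma.

The first inequality in (2.3) is the triangle inequality, and the third follows from Jensen's inequality. For the second, write

$$
\mu(G)=\int w_y\big[w_y+q_y(\psi_y)-\nu_y^\mu(\psi_y)\big]Z^\mu(y)\,dy
$$

and apply the Cauchy–Schwarz inequality. ∎

## 3. Error analysis of BIPs with a shared prior

### 3.1. Construction of the priors

Suppose Assumption 2.1 holds. Fix an integer $n\ge1$ and let $\gamma=1/(2n+2)$. For a probability vector $\lambda$ on $\{1,\dots,J\}$, define

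$$
p_j=\frac{\gamma/J+(1-2\gamma)\lambda_j}{1-\gamma},\qquad
\rho_\lambda=\gamma\sum_{i=0}^\infty(1-\gamma)^i\Big(\sum_jp_jM_j\Big)^i\mathbf 1 .
$$

This is a generative prior. To sample it, start from $u\sim\eta$. At each step, stop with probability $\gamma$. Otherwise draw $j\sim p$, simulate an observation of $u$ in problem $j$, and replace $u$ by a draw from the solver $q_j$. The expected number of solver calls is $2n+1$.

The weights $\lambda$ are learned from batches of size $k$.

**Algorithm 3.1.** The input is an array of points $v_{l,t}\in\mathcal U$, with $l\le k$ and $t\le n$. Start with uniform weights $\lambda_1$. For $t=1,\dots,n$, set

$$
\rho_t=\rho_{\lambda_t},\qquad
\lambda_{t+1,j}\propto\lambda_{t,j}\exp\Big(\frac1k\sum_{l=1}^kX_j(\rho_t,v_{l,t})\Big).
$$

Note that $\rho_t$ depends only on the first $t-1$ batches.

**Lemma 3.2.** *For every input and every $j$, we have $X_j(\rho_t,\cdot)\le\frac12\log(4nJ)$ and*

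$$
\sum_{t=1}^n\frac1k\sum_{l=1}^kX_j(\rho_t,v_{l,t})\le\log(2J). \tag{3.1}
$$

*Proof.* The defining series gives

$$
\rho_\lambda=\gamma+\sum_j\big[\gamma/J+(1-2\gamma)\lambda_j\big]M_j\rho_\lambda .
$$

Hence $R_j(\rho_\lambda,u)\le J/\gamma\le4nJ$, which proves the first claim. The same identity gives $\sum_j\lambda_jR_j(\rho_\lambda,u)\le1+1/n$. By concavity of the square root,

$$
\sum_j\lambda_je^{X_j(\rho_\lambda,u)}\le\frac{1+\sqrt{1+1/n}}2\le1+\frac1{4n}\qquad\text{for every }u.
$$

By convexity of the exponential, each normalizing constant in the algorithm is also at most $1+1/(4n)$. Since $\lambda_{1,j}=1/J$ and $\lambda_{n+1,j}\le1$, the left side of (3.1) is at most $\log J+1/4$. ∎

### 3.2. Posterior bounds in the Hellinger distance

#### 3.2.1. An ensemble of generators

**Theorem 3.3.** *Suppose Assumption 2.1 holds. Run Algorithm 3.1 with $k=1$ and $n=N$ on independent samples $u_1,\dots,u_N$ from $\mu$. With probability at least $1-\delta$, for all $j$,*

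$$
\Big(\frac1N\sum_{t=1}^N\mathcal H_j(\rho_t)^2\Big)^{1/2}\le3\mathcal H_j(q_j)+3\sqrt{\ell/N}.
$$

*Proof.* Write $X_t=X_j(\rho_t,\cdot)$. Given $u_1,\dots,u_{t-1}$, the variable $e^{-X_t(u_t)}$ has mean $1-\mu(\chi(X_t))\le e^{-\mu(\chi(X_t))}$. Therefore

$$
\mathbb E\exp\sum_t\big[\mu(\chi(X_t))-X_t(u_t)\big]\le1 .
$$

Markov's inequality, a union bound over $j$, and (3.1) show that $\sum_t\mu(\chi(X_t))\le2\ell$ for all $j$, with probability at least $1-\delta$.

Let $x$ be the left side of the claimed bound and let $z=\mathcal H_j(q_j)$. Average (2.1) over $t$ and use $\frac1N\sum_t\mathcal H_j(\rho_t)\le x$. This gives $(x-z)^2\le4z^2+8\ell/N$, which implies the claim. ∎

#### 3.2.2. A single prior

In Theorem 3.3, different problems may be served by different members of the ensemble. Lemma 2.3 suggests taking a geometric mean. However, a few members with very large $X_j$ can spoil that mean, and a direct concentration bound pays for the whole range $\log(NJ)$ of $X_j$.

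We avoid most of this loss by also averaging over orderings of the sample. The next lemma shows that such an average is controlled by conditional averages truncated at an absolute constant.

**Lemma 3.4.** *Let $b\ge1$ and $k\ge2$ satisfy $2^{k/2}\ge b$. Let $Y\in[-\log2,b]$ be a function of independent variables $\tau_1,\dots,\tau_k$, and put $Y_l=\mathbb E[Y\mid\tau_l]$. Then*

$$
\min(\mathbb EY,1)\le\frac2k\sum_{l=1}^k\mathbb E\min(Y_l,9)-\mathbb E\chi(Y).
$$

*Proof.* Put $\alpha=\frac1k\sum_l\mathbb E\min(Y_l,9)$ and $\alpha'=\mathbb E\chi(Y)$. We have $|\chi(Y)|\le1$ and $g:=Y-\chi(Y)\in[0,b]$.

The events $\{Y_l>9\}$ are independent. Let $V$ be the fraction of them that occur, and let $p=\mathbb EV$. Then

$$
\alpha=\mathbb E[Y(1-V)]+9p,\qquad \alpha'\le\mathbb E[\chi(Y)(1-V)]+p .
$$

Subtracting gives

$$
\alpha-\alpha'\ge\mathbb E[g(1-V)]+8p. \tag{3.2}
$$

If $p\ge1/8$, then $2\alpha-\alpha'=\alpha'+2(\alpha-\alpha')\ge1$, and we are done.

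Suppose $p<1/8$. We claim that

$$
\Pr(V\ge1/2)\le(4p)^{k/2}\le8p\,2^{-k/2}\le8p/b .
$$

Only the first inequality needs proof, and it is trivial for $p=0$. For $p>0$, independence and the arithmetic–geometric mean inequality give $\mathbb E\,p^{-kV}\le(2-p)^k$, and Markov's inequality applies. Consequently, by (3.2),

$$
\mathbb Eg\le2\mathbb E[g(1-V)]+b\Pr(V\ge1/2)\le2(\alpha-\alpha').
$$

Thus $\mathbb EY=\alpha'+\mathbb Eg\le2\alpha-\alpha'$. ∎

We now define the prior. Set

$$
b=\log(8NJ),\qquad k=\lceil2\log_2b\rceil,\qquad n=\lfloor N/(2k)\rfloor,
$$

and assume $n\ge1$. Arrange $2kn$ of the samples in $k$ blocks $(u_{l,1},\dots,u_{l,2n})$. For a tuple $\tau=(\tau_1,\dots,\tau_k)$ of permutations of $\{1,\dots,2n\}$, put $v^\tau_{l,i}=u_{l,\tau_l(i)}$. Let $\rho_1^\tau,\dots,\rho_n^\tau$ be the output of Algorithm 3.1 on $(v^\tau_{l,t})_{l\le k,\,t\le n}$. Writing $\mathbb E_\tau$ for the uniform average over $\tau$, define

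$$
\widehat\mu\ \propto\ \exp\Big(\mathbb E_\tau\frac1n\sum_{t=1}^n\log\rho_t^\tau\Big). \tag{3.3}
$$

This prior is a deterministic function of the samples and does not depend on $\delta$.

**Theorem 3.5.** *Under Assumption 2.1, with probability at least $1-\delta$, the prior (3.3) satisfies*

$$
\mathcal H_j(\widehat\mu)\le4\mathcal H_j(q_j)+30\sqrt{\ell/n}\le4\mathcal H_j(q_j)+60\sqrt{k\ell/N}\qquad\text{for all }j.
$$

*Proof.* Fix $j$ and let $z=\mathcal H_j(q_j)$. Define

$$
Y(u)=\frac1n\sum_{t=1}^nX_j(\rho_t^\tau,u),\qquad Y_l(u)=\mathbb E_\tau[Y(u)\mid\tau_l],\qquad U_l=\min(Y_l,9).
$$

Lemma 3.2 gives $-\log2\le Y\le b$. By (2.2) and the concavity of $\chi$,

$$
\mu(\chi(Y))\ge-z^2,\qquad \mu(\chi(Y_l))\ge-z^2. \tag{3.4}
$$

*Step 1: the unused samples.* Fix the sample, a block $l$, and indices $t\le n<i$. Exchanging positions $t$ and $i$ in $\tau_l$ preserves the law of $\tau$ and does not change $\rho_t^\tau$. Hence

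$$
\mathbb E_\tau X_j(\rho_t^\tau,v^\tau_{l,i})=\mathbb E_\tau X_j(\rho_t^\tau,v^\tau_{l,t}).
$$

Summing and using (3.1) gives $\frac1k\sum_l\mathbb E_\tau\sum_{i>n}Y(v^\tau_{l,i})\le\log(2J)$. Since $v^\tau_{l,i}$ depends only on $\tau_l$, we may replace $Y$ by $Y_l$. Therefore

$$
\frac1k\sum_l\mathbb E_\tau\sum_{i>n}U_l(v^\tau_{l,i})\le\log(2J). \tag{3.5}
$$

*Step 2: passage to $\mu$.* Now fix $l$ and $\tau_l$, and let the sample be random. The function $U_l$ does not depend on the $n$ samples $v^\tau_{l,i}$ with $i>n$. Take $\theta=1/99$. Since $e^w\le1+w+w^2$ for $w\le1$, the variable

$$
T_{l,\tau_l}=\theta n\big[\mu(U_l)-\theta\mu(U_l^2)\big]-\theta\sum_{i>n}U_l(v^\tau_{l,i})
$$

satisfies $\mathbb E\exp(T_{l,\tau_l})\le1$. By Jensen's inequality, the same holds for its average over $l$ and $\tau_l$. With probability at least $1-\delta/J$, that average is at most $\log(J/\delta)$. On this event, (3.5) gives

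$$
\frac1k\sum_l\mathbb E_\tau\big[\mu(U_l)-\theta\mu(U_l^2)\big]\le100\,\ell/n. \tag{3.6}
$$

Next we claim that $U_l^2\le11\big(U_l-\chi(Y_l)\big)$. For $Y_l>9$ this follows from $81\le88$. For $Y_l\le9$ it follows from

$$
x-\chi(x)\ge\frac{x^2}{2+\max(x,0)}.
$$

The last inequality is Taylor's bound for $x\le0$. For $x\ge0$ it is equivalent to $e^{-x}\ge(2-x)/(2+x)$, that is, to $\tanh(x/2)\le x/2$.

By (3.4), it follows that $\mu(U_l^2)\le11(\mu(U_l)+z^2)$. Put $\bar\alpha=\frac1k\sum_l\mathbb E_\tau\mu(U_l)$. Then (3.6) yields $\bar\alpha-(\bar\alpha+z^2)/9\le100\ell/n$, so

$$
2\bar\alpha\le z^2/4+225\,\ell/n .
$$

*Step 3: merging.* Lemma 2.3 gives $X_j(\widehat\mu,u)\le\mathbb E_\tau Y(u)$, and hence

$$
\chi(X_j(\widehat\mu,u))\le\min(\mathbb E_\tau Y(u),1).
$$

Apply Lemma 3.4 for each $u$, integrate against $\mu$, and use (3.4). We obtain

$$
\mu\big(\chi(X_j(\widehat\mu,\cdot))\big)\le2\bar\alpha+z^2\le\tfrac54z^2+225\,\ell/n .
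$$

Theorem 2.2 now gives $(\mathcal H_j(\widehat\mu)-z)^2\le9z^2+900\,\ell/n$. A union bound over $j$ and the inequality $n\ge N/(4k)$ finish the proof. ∎

**Corollary 3.6.** *For each $j$, let an arbitrary algorithm compute from $N$ samples a solver $q_j$ with $\eta$-densities. There is an algorithm that computes from $2N$ samples one prior $\widehat\mu$ such that, for every $\mu\ll\eta$,*

$$
\mathbb E\max_j\big[\mathcal H_j(\widehat\mu)-4\mathcal H_j(q_j)\big]\le C\sqrt{\frac{\log(2J)\log\log(8NJ)}N},
$$

*where $C$ is an absolute constant.*

*Proof.* Train the solvers on the first $N$ samples. Apply Theorem 3.5 to the remaining samples and integrate its tail bound. If $N<2k$, the claim is trivial because $\mathcal H_j\le\sqrt2$. ∎

### 3.3. Posterior bounds in the Wasserstein-1 distance

Generative priors are often singular, so we now work under Assumption 2.4 alone. Fix a nonempty compact set $K\subseteq\mathcal U$. The following lemma replaces the construction of $\rho_\lambda$.

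**Lemma 3.7.** *For every probability vector $\lambda$ there is a finitely supported distribution $\Xi_\lambda$ on $\mathbb P(K)$ such that*

$$
\sum_j\lambda_j\int G_j(\rho,u)\,\Xi_\lambda(d\rho)<1/N\qquad\text{for all }u\in K.
$$

*The map $\lambda\mapsto\Xi_\lambda$ can be chosen measurable.*

*Proof.* Let $\mathcal G\subset C(K)$ be the convex hull of the functions $\sum_j\lambda_jG_j(\rho,\cdot)$ with $\rho\in\mathbb P(K)$. Suppose that it misses the open convex set $\mathcal O=\{g:\max_Kg<1/N\}$.

The Hahn–Banach and Riesz theorems then give a nonzero signed measure $\rho$ with $\rho(g)\le\rho(g')$ for all $g\in\mathcal O$ and $g'\in\mathcal G$. Since $\mathcal O$ contains every nonpositive function, $\rho$ is nonnegative, and we normalize it to a probability measure. It follows that $\rho(g')\ge1/N$ on $\mathcal G$. This contradicts $\rho(G_j(\rho,\cdot))=0$.

A distribution that works for $\lambda$ also works in a neighborhood of $\lambda$. By compactness of the simplex, finitely many distributions suffice. We choose the first that works. ∎

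**Theorem 3.8.** *Suppose Assumption 2.4 holds. There is a procedure that maps $N$ samples to a finitely supported distribution $\Xi$ on $\mathbb P(K)$ with the following property. For every $\mu\in\mathbb P(\mathcal U)$, with probability at least $1-\delta$, for all $j$,*

$$
\Big(\int\mathcal W_j(\rho)^2\,\Xi(d\rho)\Big)^{1/2}\le3\mathcal W_j(q_j)+5\sqrt{\ell/N}+2\sqrt{\mu(K^c)}.
$$

*Proof.* Start with uniform weights $\lambda_1$ and define

$$
g_{t,j}=\mathbf 1_K\int G_j(\rho,\cdot)\,\Xi_{\lambda_t}(d\rho),\qquad
\lambda_{t+1,j}\propto\lambda_{t,j}\big(1+g_{t,j}(u_t)/3\big).
$$

The output is $\Xi=\frac1N\sum_t\Xi_{\lambda_t}$. By Lemma 3.7, each normalizing constant is at most $1+1/(3N)$. Hence

$$
\prod_t\big(1+g_{t,j}(u_t)/3\big)\le2J .
$$

Fix $j$. Put $z=\mathcal W_j(q_j)$, $z'=z+\sqrt{\mu(K^c)}$, and $v_t^2=\int v_j(\rho)^2\,\Xi_{\lambda_t}(d\rho)$. By (2.3) and the Jensen and Cauchy–Schwarz inequalities,

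$$
\mu(g_{t,j})\ge v_t^2-v_tz',\qquad \mu(g_{t,j}^2)\le v_t^2 .
$$

For $|g|\le1$ we have $(1+g/3)^{-1}\le1-g/3+g^2/6$. Therefore

$$
\mu\big((1+g_{t,j}/3)^{-1}\big)\le\exp\big(-(v_t^2-2v_tz')/6\big).
$$

As in Theorem 3.3, it follows that $\sum_t(v_t^2-2v_tz')\le12\ell$ for all $j$, with probability at least $1-\delta$. Thus

$$
\Big(\frac1N\sum_tv_t^2\Big)^{1/2}\le2z'+\sqrt{12\ell/N}.
$$

The first inequality in (2.3) completes the proof, since $\sqrt{12\ell/N}+1/N\le5\sqrt{\ell/N}$. ∎

**Remark 3.9.** The size of $K$ does not enter the bound, so no tail estimate is needed. Suppose that $\mu$ is concentrated on a known increasing union of compact sets, such as balls in $\mathbb R^d$ or Hölder balls in $C([0,1]^2)$. Let $K$ be the first of these sets that contains a separate batch of $N$ samples. Then $\Pr(\mu(K^c)>s)\le(1-s)^N$. With probability at least $1-\delta$, the last term in Theorem 3.8 is therefore at most $2\sqrt{\log(1/\delta)/N}$. ◇

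## 4. Lower bound and examples

### 4.1. A lower bound for inpainting

We construct problems for which fixed solvers are accurate under every prior in the family. The only difficulty is to represent them by a common prior.

Let $\mathcal U=\{0,1\}^d$ with the cost $\min(1,\|u-u'\|)$, so that $\mathcal D_j$ is the total variation distance $d_{\rm TV}$. An *inpainting problem* is $y=Pu+\sigma\xi$, where $P$ deletes some coordinates and $\xi$ is standard Gaussian. Assumptions 2.1 and 2.4 both hold, with $\eta$ uniform.

**Theorem 4.1.** *Let $Q\ge4$ and $r$ be integers such that $J:=\lfloor e^{r/Q^2}\rfloor\ge(64Q)^2$. Let $d=2rQ$, $N\ge1$, and*

$$
\beta=\min\Big(1,\frac{\log J}{4QN}\Big).
$$

*For all sufficiently small $\sigma>0$ there are $J$ inpainting problems, solvers $q_1,\dots,q_J$, and priors $\mu_1,\dots,\mu_J$ with the following properties.*

1. *Under each of these priors, $\mathcal W_j(q_j)\le\mathcal H_j(q_j)\le\sqrt{5\beta/Q}$ for all $j$.*
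2. *For every randomized procedure that maps $N$ samples to a prior $\widehat\mu\in\mathbb P(\mathcal U)$, there is a $j$ such that, when $\mu=\mu_j$, we have $\mathcal H_j(\widehat\mu)\ge\mathcal W_j(\widehat\mu)\ge\sqrt\beta/5$ with probability at least $1/2$.*

*Proof.* *Step 1: a random code.* Let $I=\{1,\dots,r\}\times\{1,\dots,Q\}$. Independently for each $j$, choose a set $S_j\subset I$ with one uniform element in each of the $r$ rows, and choose uniform bits $(s_i^j)_{i\in S_j}$. Say that $s\in\{0,1\}^I$ *fits* $j$ if $s_i\ne s_i^j$ for at most $r/4$ indices $i\in S_j$.

By Hoeffding's inequality, two given sets share more than $2r/Q$ elements with probability at most $e^{-2r/Q^2}$. Likewise, a given $s$ fits a given $j$ with probability at most $e^{-r/8}$. We have

$$
\binom J2e^{-2r/Q^2}+2^{rQ}\big(Je^{-r/8}\big)^{16Q}\le\frac12+(2/e)^{rQ}<1 .
$$

We can therefore fix a choice in which distinct sets share at most $2r/Q$ elements and every $s$ fits fewer than $16Q$ indices $j$.

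*Step 2: the problems.* Give the image two pixels $e_i,e_i'$ for each $i\in I$, and let $x_{i,s}=e_i+se_i'$ for $s\in\{0,1\}$. Let $P_j$ delete the pixels $e_i'$ with $i\in S_j$, and put

$$
\mu_j=(1-\beta)\delta_0+\frac\beta r\sum_{i\in S_j}\delta_{x_{i,s_i^j}}.
$$

Let $K_j$ consist of $0$, the points $x_{i,s}$ with $i\notin S_j$, and the points $x_{i,s_i^j}$ with $i\in S_j$. Their images under $P_j$ are distinct binary vectors. Let $q_{j,y}$ be the point mass at an element of $K_j$ whose image is nearest to $y$. For $u\in K_j$, this decoder fails with probability at most $\zeta:=d\,e^{-1/(8\sigma^2)}$. Take $\sigma$ so small that $\zeta\le\beta/(800Q)$.

Under any of the priors, $\Pr(u\notin K_j)\le2\beta/Q$. Since $d_H(\delta_x,\pi)^2\le2(1-\pi(\{x\}))$, we obtain

$$
\mathcal H_j(q_j)^2\le2(2\beta/Q+\zeta)\le5\beta/Q .
$$

This proves the first claim.

*Step 3: the learner cannot find a fit.* Given $\widehat\mu$, let $\widehat s_i$ maximize $\widehat\mu(\{x_{i,s}\})$ over $s\in\{0,1\}$. Let $\mu_*$ put mass $1-\beta$ at $0$ and spread mass $\beta$ uniformly over all points $x_{i,s}$.

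If the samples come from $\mu_*$, then by Step 1 there is a $j$ that $\widehat s$ fits with probability at most $16Q/J$. Moreover,

$$
\mu_*\big((d\mu_j/d\mu_*)^2\big)=1-\beta+2Q\beta\le e^{2Q\beta}.
$$

By the Cauchy–Schwarz inequality, with samples from $\mu_j$ the probability that $\widehat s$ fits $j$ is at most

$$
\big(e^{2Q\beta N}\,16Q/J\big)^{1/2}\le\big(16Q/\sqrt J\big)^{1/2}\le1/2 .
$$

*Step 4: the posterior error.* Suppose that $\widehat s$ does not fit $j$. Draw $u\sim\mu_j$ and an observation $y$ in problem $j$. With probability at least $\beta/4$, we have $u=x_{i,s_i^j}$ for some $i$ with $\widehat s_i\ne s_i^j$. In that case $x_{i,\widehat s_i}$ has the same likelihood as $u$ and at least as much $\widehat\mu$-mass. Thus $\nu^{\widehat\mu}_{j,y}(\{u\})\le1/2$, and

$$
\mathbb E\,d_{\rm TV}(\nu^{\widehat\mu}_{j,y},\delta_u)^2\ge\beta/16 .
$$

Let $u'$ be a conditionally independent draw from the true posterior. Each of $u$ and $u'$ differs from the decoded point with probability at most $\zeta$. Hence

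$$
\mathbb E\,d_{\rm TV}(\nu^{\mu_j}_{j,y},\delta_u)^2\le\Pr(u'\ne u)\le2\zeta\le\beta/400 .
$$

The triangle inequality gives $\mathcal W_j(\widehat\mu)\ge\sqrt\beta/4-\sqrt\beta/20=\sqrt\beta/5$. ∎

**Remark 4.2.** Given $A\ge1$, take $Q\ge500A^2$. The learned prior then has error at least $A\mathcal H_j(q_j)+\sqrt\beta/10$ with probability at least $1/2$. So the additive rates in Theorems 3.3 and 3.8 are optimal, and that in Theorem 3.5 is optimal up to the factor $\sqrt{\log\log(8NJ)}$.

For fixed $Q$, the example has $\log J$ of order $d$, while there are only $2^d$ masks in total. The worst-case cost of serving all inpainting masks with one prior is therefore $\sqrt{d/N}$ for $N\ge d$, up to the iterated logarithm. ◇

### 4.2. Accurate posteriors when the prior cannot be learned

Let $\mathcal C\subset\{0,1\}^d$ be an unknown binary linear code with minimum distance at least $d/4$ and size at most $e^{d/256}$. Such codes exist with size $e^{\Omega(d)}$, by the Gilbert–Varshamov bound. Let $\mu=\omega*N(0,I)$, where $\omega$ is an arbitrary unknown distribution on $\mathcal C$. Consider all masks that delete at most $d/8$ coordinates, with $\sigma=1$.

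Two codewords differ in at least $d/8$ visible coordinates, and the total noise variance in each is $2$. Nearest-codeword decoding thus fails with probability at most $|\mathcal C|e^{-d/128}\le e^{-d/256}$. The solver that decodes and returns the Gaussian posterior for that codeword has $\mathcal H^2\le2e^{-d/256}$.

Listing every pair of a mask and a code gives $J\le2^{d+d^2}$. For fixed $\delta$, Theorem 3.5 produces one prior whose error for every such mask is

$$
O\Big(e^{-d/512}+d\sqrt{k/N}\Big).
$$

In contrast, the same Gaussian tail bound shows that, with probability at least $1-e^{-d/256}$, a sample lies inside the Voronoi cell of its codeword at distance at least $\sqrt d/8$ from the boundary. An estimate of $\mu$ with $W_2$ error $o(\sqrt d)$ would therefore estimate $\omega$ with total variation error $o(1)$. In the worst case this takes $\Omega(|\mathcal C|)=e^{\Omega(d)}$ samples.

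### 4.3. A PDE example

Consider the Darcy problem used in [14]:

$$
-\operatorname{div}(e^u\nabla p)=f\ \text{ in }(0,1)^2,\qquad p=0\ \text{ on the boundary}.
$$

The data are values of $p$ at $m$ sensors, with Gaussian noise. Take $\mathcal U=C([0,1]^2)$ and $c_j=\min(1,\|u-u'\|_{L^2})$. For bounded $f$, the forward map is continuous by the energy estimate and De Giorgi–Nash regularity. Thus Assumption 2.4 holds.

Let $\mu$ be any prior concentrated on a given Hölder space. Allow every choice of $m$ sensors among $S$ sites, and $P$ choices of the source and noise level. Let $\mathcal Q$ be any class of conditional generators described by $B$ bits. Theorem 3.8 and Remark 3.9 give, from $2N$ samples, an ensemble whose root mean square error in every experiment is at most

$$
3\min_{q\in\mathcal Q}\mathcal W_j(q)+7\sqrt{\frac{B\log2+m\log S+\log(2P/\delta)}N},
$$

with probability at least $1-2\delta$. The best generator may differ between experiments. The parameter is infinite dimensional, and the stochastic term does not grow as the noise level decreases.

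## 5. Conclusion

Accurate posteriors do not require an accurate prior. One learned prior can compete with $J$ arbitrary problem-specific solvers at an additive cost of order $\sqrt{\log J/N}$, up to an iterated logarithm, and some cost of that order is necessary. The bounds hold in infinite dimensions, on average over the data, and beyond the Wasserstein distance, which are the three directions raised in [14]. They apply to the priors constructed here, and we make no such claim for minimum Wasserstein training.

Three questions remain open.

1. Can the iterated logarithm in Theorem 3.5 be removed?
2. Can the ensemble in Theorem 3.8 be replaced by a single prior? We have no analogue of Lemma 2.3 in that setting.
3. When is training efficient? The generators of Theorem 3.3 take $O(N)$ solver calls to sample, but their weights require density ratios, and (3.3) averages over exponentially many orderings.
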